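# Identifying diffusive endogenous contexts in time series from one-bit proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

A context label such as "dry soil" usually discretizes a continuous state that drives the system and is driven by it. Conditioning on the label leaves confounding behind. We prove that the law of the continuous state can nevertheless be recovered, jointly with the system, under three assumptions on a stationary causal model. Each context is a sampled reflected diffusion on a bounded interval, whose drift may depend on the system. Each system variable has a positive, regular conditional density and at most one context parent. Each context has a monotone, non-constant discrete proxy, which may be a single noiseless threshold. The observed law then determines the joint law of system and contexts, up to an increasing reparametrization and a time shift of each context. Mechanisms, drifts, thresholds, lags and graph are all unknown. Feedback between system and contexts is allowed, all observations may be binary, and no completeness or genericity condition is needed. Counterexamples show that no fixed observation window suffices, and that neither the diffusion assumption nor sparsity can simply be dropped.

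---

Soil moisture controls evaporation, and evaporation depletes soil moisture. Popescu et al. (2026) bring such *endogenous contexts* into causal discovery (CD) for time series. They describe their discrete context variable as a lagged, discretized proxy of a continuous state, and their climate application obtains it by thresholding soil moisture. Their soundness theorem, however, needs the discrete variable to be the true context. If mechanisms respond to how dry the soil is, variation within the class "dry" is a hidden confounder. This confounder has memory and takes part in feedback loops.

Does a discretized context still determine the causal structure of the underlying system? Existing theory gives little reason to expect so. Nonparametric corrections for a continuous confounder ask for a proxy as rich as the confounder, and a threshold supplies one bit.

We show that for diffusive contexts this bit is enough. The information lies in the exponentially many patterns that the bit forms over long windows, the phenomenon that Popescu et al. call context explosion.

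This paper (1) identifies the joint law of the system and any finite number of diffusive contexts from monotone proxies, under sparse and positive mechanisms, (2) deduces identification of graphs, under faithfulness or a known causal order, when the proxy lags are known, (3) gives a consistent test of compact hypotheses from one mixing trajectory, and (4) proves three impossibility results that delimit the theorem.

## 1. Related Work

**Endogenous and hidden contexts** Günther et al. (2024) and Popescu et al. (2026) assume an observed discrete context. The latter build on PCMCI$^+$ (Runge, 2020). Hidden regimes are studied by Rabel & Runge (2025), Balsells-Rodas et al. (2026a;b) and Hulsman et al. (2026). These works concern finitely many regimes.

**Proxies and hidden Markov states** Kuroki & Pearl (2014) and Miao et al. (2018) correct for confounding under rank or completeness conditions. Sun et al. (2025) test conditional independence from discretized data in a latent Gaussian model. Alexandrovich et al. (2016) identify finite-state hidden Markov models with distinct emission laws. Gassiat et al. (2020) treat continuous states observed with additive noise. Closest to our setting, Hu & Shum (2012) identify a continuous hidden state with feedback. They assume injectivity of operators linking that state to a few observations, which is impossible when the observations take finitely many values.

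**Sources of the proof ideas** Reflected diffusions sampled at a fixed rate are a standard nonparametric model when the state is observed (Gobet et al., 2004). Our use of a self-adjoint transfer operator follows the idea of reflection positivity (Osterwalder & Schrader, 1973). Locating points by wave propagation comes from inverse spectral theory (Katchalov et al., 2001), to which our problem belongs when there are no system variables. Lemma B.1 adapts the double-cone argument of Borchers (1961). The first estimate in Lemma B.2 is a spectral-gap cone estimate of the kind used by Foias et al. (1988).

**Positioning this work** To our knowledge, Theorem 6.1 is the first nonparametric identification of a continuous hidden state in feedback with a system from a thresholded proxy. It replaces completeness assumptions by a structural assumption on how the state moves.

## 2. Preliminaries

We consider system variables $X_t=(X^1_t,\dots,X^D_t)$, hidden contexts $S_t=(S^1_t,\dots,S^J_t)$ and proxies $C_t=(C^1_t,\dots,C^J_t)$, for $t\in\mathbb Z$. Only $(X,C)$ is observed. Each $X^i_t$ lies in a Polish space with a $\sigma$-finite reference measure of full support, for instance a finite set or $\mathbb R^d$.

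The process is stationary and follows a time-invariant **structural causal model** with independent noises. Precisely, the nodes of a time step can be ordered so that the law of each node, given all earlier nodes, depends only on its parents. All lags are at most some finite $\tau\ge1$. The graph and the order are unknown.

A **weight** is a measurable function bounded above and below by positive constants. We identify bounded functions with their multiplication operators.

## 3. Challenges

### 3.1. Modeling continuous contexts and their proxies

We call a model **admissible** if it has the following three properties.

**Property 1** (Diffusive contexts). *Each $S^j_t$ lies in a compact interval. Its parents are $S^j_{t-1}$ and any set of system variables. Given the values $x$ of these system parents, $S^j_t$ is the position after one time unit of*
$$dS=b_j(S,x)\,dr+\sigma_j(S)\,dW_r,$$
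*started at $S^j_{t-1}$ and reflected at both endpoints. Here $\sigma_j>0$ is $C^2$, and $b_j$ is jointly continuous and $C^1$ in its first argument.*

Contexts thus interact with each other through system variables. The units of a hidden variable are arbitrary, so we change coordinates by $s\mapsto\int^s 1/\sigma_j$. From now on $\sigma_j=1$ and the interval is $[0,L_j]$, with $L_j$ unknown.

**Property 2** (Sparse, positive mechanisms). *Each $X^i_t$ has at most one context parent, at one unknown lag. Write its conditional density as $q_i(x,s)$, where $s$ is the value of that parent and $x$ collects the values of $X^i_t$ and its system parents. Each $q_i(x,\cdot)$ is a weight, and $x\mapsto q_i(x,\cdot)$ is continuous in the supremum norm.*

The first sentence is the sparsity property of Popescu et al. No continuity in $s$ is required, so links may switch on and off at thresholds.

**Property 3** (Monotone proxies). *The proxy $C^j_t\in\{1,\dots,K\}$ has the single parent $S^j_{t-\ell_j}$ and no children. With $g^j_c(s)=\mathbb P(C^j_t=c\mid S^j_{t-\ell_j}=s)$, the function $g^j_K$ is nondecreasing and not almost everywhere constant.*

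This covers exact thresholds, thresholds applied after adding noise, and binary labels flipped with a fixed probability below $1/2$. We write $Z^j_t=S^j_{t-\ell_j}$ for the state that $C^j_t$ measures.

### 3.2. Identification challenges

*Example* 3.1 (Residual confounding). Let $S$ be reflected Brownian motion on $[0,1]$ and $C_t=\mathbb 1(S_t>1/2)$. Let $X^i_t=S_t+\eta^i_t$ for $i=1,2$, with independent Gaussian noises. For every finite set $\mathcal O$ of other observed variables,
$$\operatorname{Cov}(X^1_t,X^2_t\mid\mathcal O)=\operatorname{Var}(S_t\mid\mathcal O)>0\quad\text{almost surely.}$$
No oracle independence test, pooled or context-specific, removes the spurious link.

**Feedback** One cannot first learn the context dynamics and then correct the system. Under feedback, conditioning on the drivers of a context also conditions on its effects. This reweights the hidden path at every step by an unknown function of the state.

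## 4. Graphical objects

Let $\mathbf s$ be a value of the continuous context window $(S_{t-\tau},\dots,S_t)$.

**Definition 4.1** (Context window graph). The graph $G_{\mathbf s}$ has an edge from a system parent into $X^i_t$ if $q_i$ depends on that parent when the context is fixed according to $\mathbf s$.

This is the continuous counterpart of the context window graphs of Popescu et al. It can change at levels that the proxy does not mark. The **union graph** is the time series graph on $(X,S)$ with all parent relations.

## 5. Time-series causal discovery with discretized contexts

**Identification strategy** Given the path of $X$, each context evolves by diffusion steps interleaved with unknown weights. The proof separates them in three stages.

1. Along a constant path of $X$, one step is a self-adjoint operator after a change of weight. The proxy patterns determine it up to a change of basis.
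2. This change of basis respects both the threshold and the smoothing of the diffusion. A wave argument shows that it must respect every other level of the state.
3. An arbitrary stretch of $X$ is placed between two long constant stretches. This identifies a product of diffusion steps and weights, and we show that such products factor uniquely.

**A test from one trajectory** Let $\mathcal N$ be a set of laws of $(X,Z,C)$ from admissible models, for example models that lack a given link. Fix continuous functions $h_k$ with $|h_k|\le1$ that separate stationary laws of $(X,C)$, where $h_k$ depends on $k$ consecutive time steps. From $n$ observations, let $\hat h_k$ be the sliding average of $h_k$ for $k\le n/2$, and $0$ otherwise. Reject $\mathcal N$ if
$$\inf_{P\in\mathcal N}\ \sum_{k\ge1}2^{-k}\,|\hat h_k-\mathbb E_Ph_k|>n^{-1/4}.\tag{1}$$
This is a standard minimum-distance construction. Identification is what makes it a test about the hidden structure.

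## 6. Theoretical results

Tildes mark the objects of a second model on the same observed spaces.

**Theorem 6.1** (Identification). *If two admissible models induce the same law of $(X,C)$, then $L_j=\tilde L_j$ and $g^j=\tilde g^j$ almost everywhere for every $j$, and the models induce the same law of $(X,Z,C)$.*

The models are not assumed to share a graph, an order or any lags. The conclusion holds for every admissible pair, with no exceptional set.

**Corollary 6.2** (Graphs). *Suppose that the two models also have the same proxy lags $\ell_j$.*

*(a) They satisfy the same conditional independencies among $(X,S)$, pooled or context-specific. If both are faithful to their union graphs, these graphs have the same skeleton and unshielded colliders.*

*(b) If they admit a common order within a time step, then $G_{\mathbf s}=\tilde G_{\mathbf s}$ for almost every $\mathbf s$. Interventions on finitely many system nodes also have the same effects. Faithfulness is not needed.*

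A common order always exists when neither model has contemporaneous links among $(X,S)$.

**Corollary 6.3** (Consistency). *Suppose that the true model is admissible, that $(X,C)$ has summable strong mixing coefficients, and that $\mathcal N$ is weakly compact. Then test (1) decides whether the law of $(X,Z,C)$ lies in $\mathcal N$, with error probability tending to zero.*

**Proposition 6.4** (Limits). *In each case below there are two models with one context and an exact threshold proxy. In the first, $X^1_t$ and $X^2_t$ are independent given the context up to time $t$. In the second, they are linked and dependent.*

*(a) For any prescribed $n$, both models are admissible and their observed laws agree on $n$ consecutive steps.*

*(b) The observed laws agree entirely, and admissibility fails only because one variable of the second model has three context parents.*

*(c) The observed laws agree entirely, Properties 2 and 3 hold, and the context has four states and keeps its value with probability above $1/2$ at each step.*

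Theorem 6.1 is proved in Apps. A–C, the corollaries in App. D, and the proposition in App. E.

## 7. Discussion and conclusion

**Summary** Within the admissible class, replacing a continuous context by a threshold indicator loses no population-level information beyond its units and time origin. The spurious link of Example 3.1 can therefore be removed in principle. By Proposition 6.4(a), no method with a fixed window can remove such links in all admissible models.

**Strengths** The theorem allows several contexts, unknown lags, discontinuous context effects and feedback loops through the contexts. It places no rank or variation condition on the system mechanisms.

**Limitations** Each context is scalar and bounded, and its noise level does not depend on the system. The proof uses long constant stretches of $X$, which positivity and continuity make accessible in the population but which can be very rare. We give no convergence rate, efficient algorithm or experiments.

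**Future work** Open directions include unbounded contexts, direct links between contexts, and the sample cost of discretization.

## A. Analytic background

Let $I=[a_0,a_1]$ have length $L$, let $b\in C^1(I)$, and put $B(s)=\int_{a_0}^sb$. The **diffusion operator** $A$ is the self-adjoint operator on real $L^2(I)$ with quadratic form $\frac12\int(h'-bh)^2$ on $H^1(I)$. Explicitly,
$$Ah=-\tfrac12h''+Vh,\qquad V=\tfrac12(b^2+b'),\qquad h'=bh\ \text{ at both endpoints.}$$
It is nonnegative, and its kernel is spanned by $e^B$. We use the following standard facts.

**(D1)** The reflected diffusion with drift $b$ and unit noise has a continuous, positive transition density. It advances densities by one time unit through $e^Be^{-A}e^{-B}$. This operator is norm-continuous in $b$ for the supremum norm, by convergence of the forms on their common domain (Reed & Simon, 1980, Thms. VIII.20 and VIII.25).

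**(D2)** The eigenvalues $0=\lambda_0<\lambda_1<\cdots$ of $A$ satisfy $\lambda_n=\pi^2n^2/(2L^2)+\text{const}+o(1)$. Orthonormal eigenfunctions can be chosen with $\varphi_n=\chi_n+O(1/n)$ uniformly, where $\chi_n$ is the normalized function $\cos(n\pi(s-a_0)/L)$ (Freiling & Yurko, 2001, Sec. 1.1).

**(D3)** There is an operator $\Theta h(s)=h(s)+\int_{a_0}^s\vartheta(s,y)h(y)\,dy$, with $\vartheta$ continuous, such that
$$\varphi_n=\varphi_n(a_0)\,\Theta\cos(k_n(\cdot-a_0)),\qquad k_n=\sqrt{2\lambda_n}$$
(ibid., Sec. 1.3). It is boundedly invertible. Both $\Theta$ and $\Theta^{-1}$ preserve vanishing on $\{s<r\}$, for every $r$.

**(D4)** Waves have speed at most one. If $f$ vanishes on $\{s<r\}$, then $\cos(t\sqrt{2A})f$ vanishes on $\{s<r-|t|\}$.

Let $F^A_N$ and $F_N$ project onto the spans of the $\varphi_n$ and the $\chi_n$ with $n<N$. By (D2), the unitary $U:\chi_n\mapsto\varphi_n$ differs from the identity by a Hilbert–Schmidt operator. Hence
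$$\|F^A_N-F_N\|=\|(U-1)F_N-F_N(U-1)\|\to0.\tag{2}$$

We also use two facts on the analytic wave front set $WF_a$ (Hörmander, 1990, Lemma 8.4.17 and Thm. 8.5.6). This set is unchanged by adding a real-analytic function.

**(W1)** If the Fourier transform of a tempered distribution $W$ on $\mathbb R^2$ is supported in a closed cone $\Gamma$, then $WF_a(W)\subset\mathbb R^2\times\Gamma$.

**(W2)** If a real-analytic $\rho$, restricted to $\operatorname{supp}W$, has a local minimum at $p$, and $d\rho(p)\ne0$, then $(p,d\rho(p))\in WF_a(W)$.

## B. Two rigidity lemmas

The first lemma passes from one threshold to all levels.

**Lemma B.1** (Supports). *Let $A,\tilde A$ be diffusion operators on intervals $I,\tilde I$ that contain $0$ in their interiors. Let $Y,Y_1:L^2(\tilde I)\to L^2(I)$ be bounded, with $Ye^{-\tilde A}=e^{-A}Y_1$. If $Y$ preserves vanishing on $\{s<0\}$, then it preserves vanishing on $\{s<r\}$ for every $r>0$.*

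*Proof.* Put $Y_{mn}=\langle Y\tilde\varphi_n,\varphi_m\rangle$. Boundedness and the operator identity give
$$|Y_{mn}|\le C\min\{1,e^{\tilde\lambda_n-\lambda_m}\}.\tag{3}$$
Let $f=\sum f_n\tilde\varphi_n$ vanish on $\{s<r\}$, and let $a_0<0$ be the left endpoint of $I$. Define on $\mathbb R^2$
$$W(t,s)=\sum_{m,n}\varphi_m(a_0)\,Y_{mn}f_n\cos(\tilde k_nt)\cos(k_m(s-a_0)).$$
The coefficients are bounded and the frequencies grow linearly, so the series converges as a tempered distribution. By (D3), for $s$ in the interior of $I$,
$$W(t,\cdot)=\Theta^{-1}Y\cos\big(t\sqrt{2\tilde A}\big)f.$$
By (D4) and the hypothesis on $Y$, $W$ vanishes on $(-r,r)\times(a_0,0)$.

**Frequencies.** Fix $\kappa>1$. By (3), the terms with $k_m>\kappa\tilde k_n$ have coefficients $O(e^{-c(k_m^2+\tilde k_n^2)})$ for some $c>0$, so they sum to an entire function. The remaining terms have Fourier support in $\{|\xi_s|\le\kappa|\xi_t|\}$. Apply (W1) and let $\kappa\downarrow1$. Every covector in $WF_a(W)$ then satisfies
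$$|\xi_s|\le|\xi_t|.\tag{4}$$

**Unique continuation.** Fix $0<r_1<r$ and $\varepsilon>0$, and put $\rho(t,s)=s+\sqrt{t^2+\varepsilon^2}$. Let $\Sigma$ be the part of $\operatorname{supp}W$ in the region $\{|t|\le r_1,\ s\ge a_0/2\}$. We know that $s\ge0$ on $\Sigma$.

Suppose that $\rho<r_1$ somewhere on $\Sigma$. Then $\rho$ attains its minimum over $\Sigma$ at a point with $|t|<r_1$ and $s\ge0$, which is interior to the region. By (W2), $d\rho$ at that point belongs to $WF_a(W)$. But $\partial_s\rho=1>|\partial_t\rho|$, contradicting (4).

Letting $\varepsilon\downarrow0$ and $r_1\uparrow r$, we find that $W$ vanishes on $\{|t|<r,\ a_0<s<r-|t|\}$. Since $t\mapsto W(t,\cdot)$ is continuous into $L^2(I)$, the function $\Theta^{-1}Yf$ vanishes on $\{s<r\}$. So does $Yf$. $\square$

The second lemma separates diffusion steps from the weights between them.

**Lemma B.2** (Unique factorization). *Let $A_i,\tilde A_i$ be diffusion operators and $m_i,\tilde m_i$ weights on $[0,L]$. If*
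$$m_pe^{-A_p}m_{p-1}\cdots m_1e^{-A_1}m_0=\tilde m_pe^{-\tilde A_p}\tilde m_{p-1}\cdots\tilde m_1e^{-\tilde A_1}\tilde m_0,$$
*then $A_i=\tilde A_i$ and $\tilde m_i/m_i$ is almost everywhere constant, for every $i$.*

*Proof.* Call subspaces $E_N$ of dimension $N$ **$A$-aligned** if, for some $C,c>0$ and all large $N$,
$$\|(1-F_N^A)h\|\le Ce^{-cN}\|h\|\qquad(h\in E_N).$$
Orthogonal projections of equal finite rank satisfy $\|(1-P)\tilde P\|=\|P-\tilde P\|$. Alignment therefore means that the projection onto $E_N$ is exponentially close to $F^A_N$.

**Alignment propagates.** Let $E_N$ be aligned for some diffusion operator, let $A$ be any diffusion operator, and let $0<\delta\le m\le\Delta$. By (2), $\|(1-F_N^A)h\|=o(1)\|h\|$ uniformly over $h\in E_N$. Thus
$$\delta\|h\|^2\le\langle mh,h\rangle\le\|F_N^Amh\|\,\|h\|+o(1)\|h\|^2.$$
For large $N$ this gives $\|F^A_Nmh\|\ge\delta\|h\|/2$, and so
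$$\frac{\|(1-F_N^A)e^{-A}mh\|}{\|e^{-A}mh\|}\le\frac{2\Delta}{\delta}\,e^{-(\lambda_N-\lambda_{N-1})}.$$
The gap grows linearly by (D2), and $e^{-A}m$ is injective. Hence $e^{-A}mE_N$ is $A$-aligned.

**The leftmost weight.** Let $T$ be the common product, and write $A=A_p$, $\tilde A=\tilde A_p$. The spaces $\operatorname{ran}F_N$ are aligned for $b=0$. Therefore $m_p^{-1}T\operatorname{ran}F_N$ is $A$-aligned and $\tilde m_p^{-1}T\operatorname{ran}F_N$ is $\tilde A$-aligned. The weight $m=\tilde m_p/m_p$ maps the second space onto the first, so
$$\|(1-F^A_N)\,m\,F^{\tilde A}_N\|\le Ce^{-cN}.\tag{5}$$
By (2), $\|(1-F_N)mF_N\|\to0$. For each $k\ge1$, the Riemann–Lebesgue lemma now gives
$$0=\lim_N\langle m\chi_{N-1},\chi_{N-1+k}\rangle=\frac1L\int_0^Lm(s)\cos(k\pi s/L)\,ds.$$
Hence $m$ is constant.

**The leftmost operator.** Now (5) reads $\|F^A_N-F^{\tilde A}_N\|\le Ce^{-cN}$. The rank-one eigenprojections $P_n,\tilde P_n$ are therefore exponentially close. Consider
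$$R=\sum_n\tilde\lambda_n(\tilde P_n-P_n)+\sum_n(\tilde\lambda_n-\lambda_n)P_n.$$
The first series converges in norm, and $\tilde\lambda_n-\lambda_n$ has a limit $a$ by (D2). So $R-a$ is compact.

The operators $\tilde AF^{\tilde A}_N-AF^A_N$ converge strongly to $R$. Since $\tilde A$ is closed, it extends $A+R$. On test functions $R$ is multiplication by $\tilde V-V$, so $\tilde V-V-a$ is a compact multiplication operator and must vanish. Self-adjointness gives $\tilde A=A+a$. Both lowest eigenvalues are zero, so $a=0$.

Cancel the injective factor $m_pe^{-A_p}$, absorb the constant into $\tilde m_{p-1}$, and use induction on $p$. $\square$

## C. Proof of Theorem 6.1

### C.1. Transfer operators

Choose $\tau$ large enough for both models. For a path $x$ of the system, define
$$v_t=(x_{t-2\tau+1},\dots,x_{t+\tau}),\qquad e_t=(x_{t-2\tau},\dots,x_{t+\tau}),\qquad u=e_0.$$
We regard $e_t$ as an edge from the window $v_{t-1}$ to the window $v_t$. Continuations of the initial segment $u$ are then walks from $v_0$, and any window can be reached from any other. Let $\mathcal H=\bigotimes_jL^2[0,L_j]$.

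**Lemma C.1** (Transfer form). *There are weights $\alpha(u),\beta(v)\in\mathcal H$ and operators*
$$M(e)=\bigotimes_jM_j(e),\qquad M_j(e)=d_{j,e}\,e^{B_{j,e}}e^{-A_{j,e}}e^{-B_{j,e}},$$
*with weights $d_{j,e}$ and diffusion operators $A_{j,e}$, such that for bounded measurable $f_t$,*
$$\mathbb E\Big[\prod_{t=1}^nf_t(Z_t)\,\Big|\,X_{-2\tau:n+\tau}=x\Big]=\frac{\langle\beta(v_n),f_nM(e_n)\cdots f_1M(e_1)\alpha(u)\rangle}{\langle\beta(v_n),M(e_n)\cdots M(e_1)\alpha(u)\rangle}.\tag{6}$$
*For fixed $u$, the right side is continuous in the remaining coordinates of $x$.*

*Proof.* The proxies have no children and can be summed out. Start from the conditional law of the contexts at times $-2\tau,\dots,-\tau-1$, given the system at those times. Multiply by the mechanisms of $(X,S)$ at times $-\tau,\dots,n+\tau$.

Attach to $Z^j_t$ the transition density into it and the densities of its system children. Attach a system variable at time $t$ without a context parent to $Z^1_t$. By sparsity, each factor is attached exactly once. The factors attached to $Z^j_t$ involve only $z^j_{t-1}$, $z^j_t$ and $e_t$.

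For $1\le t\le n$, all these factors occur in the product. By (D1) they form the kernel of $M_j(e_t)$, where $d_{j,e_t}$ is the product of the attached system densities.

The factors with $t\le0$ involve $x$ only through $u$. They include the transition into every $Z^j_0$. Integrating out the earlier contexts therefore gives a weight $\alpha(u)$ in $z_0$. The factors with $t>n$ involve $x$ only through $v_n$, and integrating out the later contexts gives a weight $\beta(v_n)$ in $z_n$.

Bayes' formula yields (6). Continuity follows from Property 2 and (D1). $\square$

Taking each $f_t$ to be a product of functions $g^j_c$ gives the conditional probability of any prescribed proxy values. These probabilities agree almost surely in the two models. Given $u$, the continuation has a positive density, and there are countably many patterns. By continuity, almost every $u$ is therefore **good**: the probabilities agree for *every* walk from $v_0$ and every pattern.

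Fix a constant system path, with window $v^\circ$ and edge $e^\circ$. For each context, dropping the index $j$, put $w=d_{e^\circ}^{1/2}e^{B_{e^\circ}}$. Then
$$w^{-1}M(e^\circ)w=d_{e^\circ}^{1/2}e^{-A_{e^\circ}}d_{e^\circ}^{1/2}.$$
This operator is compact, self-adjoint and positive definite, and its kernel is positive. By the Perron–Frobenius theorem, its top eigenvalue $\mu$ is simple, with a positive unit eigenfunction $\psi$. Define
$$N(e)=\mu^{-1}w^{-1}M(e)w,\qquad Q=N(e^\circ)=\delta e^{-A}\delta,$$
where $\delta=(d_{e^\circ}/\mu)^{1/2}$ and $A=A_{e^\circ}$. Then $Q^n\to\psi\langle\psi,\cdot\rangle$ in norm.

Formula (6) remains valid with $N$ in place of $M$ once the weights $w$ are absorbed into $\alpha$ and $\beta$. We use this form from now on, and write $N(\omega)$ for the product along a walk $\omega$. A **word** is an operator $\mathsf W=g_{c_k}Q\cdots g_{c_1}Q$ with $k\ge0$. The same letters define a word $\tilde{\mathsf W}$ in the second model.

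### C.2. Isolating one context

Fix a context, two of its words $\mathsf W_1,\mathsf W_2$, and a possibly empty closed walk $\omega$ at $v^\circ$. Start from a good $u$ and walk to $v^\circ$. Then traverse, in order:

- $n$ copies of $e^\circ$;
- the copies of $e^\circ$ that carry $\mathsf W_1$;
- the walk $\omega$;
- the copies of $e^\circ$ that carry $\mathsf W_2$;
- $n$ further copies of $e^\circ$.

Prescribe only the proxies named by the two words, and let $n\to\infty$ in (6). The positive boundary factors cancel, as do the factors of the other contexts. We obtain
$$\frac{\langle\psi,\mathsf W_2N(\omega)\mathsf W_1\psi\rangle}{\langle\psi,N(\omega)\psi\rangle}=\frac{\langle\tilde\psi,\tilde{\mathsf W}_2\tilde N(\omega)\tilde{\mathsf W}_1\tilde\psi\rangle}{\langle\tilde\psi,\tilde N(\omega)\tilde\psi\rangle}.\tag{7}$$

### C.3. The constant path

**Lemma C.2.** *For each context, $L=\tilde L$, $\psi=\tilde\psi$, $Q=\tilde Q$, and $g_c=\tilde g_c$ almost everywhere. The vectors $\mathsf W\psi$ span a dense subspace of $L^2[0,L]$, and so do the vectors $\mathsf W^*\psi$.*

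*Proof.* Work in $L^2[0,L]\oplus L^2[0,\tilde L]$, with bold letters for direct sums such as $\mathbf Q=Q\oplus\tilde Q$. Let $\mathcal R$ be the closed span of the pairs $(\mathsf W\psi,\tilde{\mathsf W}\tilde\psi)$, and let $\Pi$ be its orthogonal projection. By (7) with empty $\omega$,
$$\mathcal R\perp(\psi,-\tilde\psi).\tag{8}$$

The space $\mathcal R$ is invariant under each $\mathbf g_c\mathbf Q$, and hence under their sum $\mathbf Q$. Moreover, $\mathbf Q\mathcal R$ is dense in $\mathcal R$. Indeed, if $y\in\mathcal R$ is orthogonal to $\mathbf Q\mathcal R$, then $\langle y,\mathbf Qy\rangle=0$, so $y=0$. It follows that $\mathcal R$ is invariant under $\mathbf g_c$ itself. These operators are self-adjoint, so $\Pi$ commutes with $\mathbf Q$, with each $\mathbf g_c$, and with their spectral projections.

By Property 3, we can choose $\gamma$ such that $\{g_K>\gamma\}$ equals $(\theta,L]$ up to a null set, with $0<\theta<L$. Likewise $\{\tilde g_K>\gamma\}=(\tilde\theta,\tilde L]$ for some $\tilde\theta\in[0,\tilde L]$. Apply the spectral projection $\mathbb 1(\mathbf g_K>\gamma)$ to $(\psi,\tilde\psi)$ and use (8):
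$$\int_\theta^L\psi^2=\int_{\tilde\theta}^{\tilde L}\tilde\psi^2.$$
The left side lies in $(0,1)$, so $0<\tilde\theta<\tilde L$. Translate the two intervals to $I=[-\theta,L-\theta]$ and $\tilde I=[-\tilde\theta,\tilde L-\tilde\theta]$. Then $\Pi$ commutes with multiplication of both components by $\mathbb 1(s>0)$.

Set $Y=\boldsymbol\delta^{-1}\Pi\boldsymbol\delta$. It commutes with the same indicator. The identity $\Pi\mathbf Q=\mathbf Q\Pi$ becomes
$$Ye^{-\mathbf A}=e^{-\mathbf A}Y^*.$$
Lemma B.1 applies to each of the four blocks of $Y$. So $Y$, and hence $\Pi$, preserves the pairs that vanish on $\{s<r\}$, for every $r>0$. After the reflection $s\mapsto-s$, the same holds for the pairs that vanish on $\{s>-r\}$. Since $\Pi$ is self-adjoint, it commutes with the indicators of all half-lines. It therefore commutes with every bounded Borel function $f(s)$.

Extend functions by zero to $\mathbb R$. For $(h,\tilde h)\in\mathcal R$, (8) now gives $\int f\,(\psi h-\tilde\psi\tilde h)=0$ for every $f$. Thus $\psi h=\tilde\psi\tilde h$ almost everywhere. Taking $(h,\tilde h)=(\psi,\tilde\psi)$ shows that $I=\tilde I$ and $\psi=\tilde\psi$. In particular, $\theta=\tilde\theta$ and $L=\tilde L$.

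Hence $\mathcal R$ lies in the diagonal $\{(h,h)\}$. It contains every $(f\psi,f\psi)$, so it equals the diagonal. Its invariance gives $Q=\tilde Q$ and $g_c=\tilde g_c$, and its definition shows that the $\mathsf W\psi$ have dense span. Finally,
$$\mathsf W^*\psi=Q\,(g_{c_1}Q\cdots g_{c_k}Q\psi),$$
and $Q$ has dense range. $\square$

### C.4. Arbitrary paths

By (7) and the two density statements, $N(\omega)$ is a positive multiple of $\tilde N(\omega)$ for each context and each closed walk $\omega$ at $v^\circ$. Both are products of the form in Lemma B.2.

Any edge $e$ occurs in such a walk with some edge $e_+$ after it. The lemma gives $A_e=\tilde A_e$. Comparing kernels gives $B_e=\tilde B_e$, since both vanish at $0$. The weight between the exponentials of $e$ and $e_+$ is
$$\mu^{-1}e^{-B_{e_+}}d_e\,e^{B_e},$$
so $d_e$ is proportional to $\tilde d_e$. The case $e=e^\circ$ shows that $w$ is proportional to $\tilde w$. Thus $N(e)$ is a positive multiple of $\tilde N(e)$ for every edge and context.

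It remains to identify the boundary terms. Return to $\mathcal H$, and let $Q$, $\psi$, $N(e)$ and the words denote tensor products over the contexts. The density statements persist, because $\psi=\sum_cg_cQ\psi$ lets us pad words to a common length.

Fix a good $u$ and any window $v$. Choose walks from $v_0$ to $v^\circ$ and from $v^\circ$ to $v$, with products $T_1$ and $T_2$. These agree in the two models up to scalars, which cancel in (6). Between them, insert a word $\mathsf W_1$, then $n$ copies of $e^\circ$ with no prescribed proxies, then a word $\mathsf W_2$. As $n\to\infty$, (6) tends to
$$\frac{\langle T_2^*\beta(v),\mathsf W_2\psi\rangle}{\langle T_2^*\beta(v),\psi\rangle}\cdot\frac{\langle\mathsf W_1^*\psi,T_1\alpha(u)\rangle}{\langle\psi,T_1\alpha(u)\rangle},$$
and this limit is the same in both models.

Take one word empty and vary the other. By density, $T_1\alpha(u)$ is proportional to $T_1\tilde\alpha(u)$, and $T_2^*\beta(v)$ to $T_2^*\tilde\beta(v)$. Since $T_1$ and $T_2^*$ are injective, $\alpha(u)$ is proportional to $\tilde\alpha(u)$, and $\beta(v)$ to $\tilde\beta(v)$.

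All proportionality constants cancel in (6). The two models therefore have the same conditional law of $Z_{1:n}$ given $X_{-2\tau:n+\tau}$, for every $n$. They also have the same law of $X$ and the same functions $g^j_c$. By stationarity, they have the same law of $(X,Z,C)$. $\square$

## D. Proofs of the corollaries

*Proof of Corollary 6.2.* With equal proxy lags, Theorem 6.1 gives equal laws of $(X,S)$, and hence the same independencies.

Two nonadjacent nodes are independent given the parents of the later one. Under faithfulness, adjacent nodes are never conditionally independent. Also under faithfulness, a set that makes the ends of an unshielded triple independent omits the middle node exactly when it is a collider. This proves (a).

With a common order, each mechanism is the conditional law of a node given its predecessors in a finite window. The law of that window has a positive density, so the mechanisms agree almost everywhere. By continuity in $x$, for almost every $\mathbf s$ they agree at every $x$. This gives equal graphs $G_{\mathbf s}$. The contexts still have densities after an intervention on system nodes, so the intervened laws agree too. $\square$

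*Proof of Corollary 6.3.* The covariance inequality for strong mixing gives $\operatorname{Var}\hat h_k\le Ck/n$ for $k\le n/2$. Hence, under the true law $P_0$,
$$\mathbb E\sum_k2^{-k}|\hat h_k-\mathbb E_{P_0}h_k|=O(n^{-1/2}).$$
If $P_0\in\mathcal N$, Markov's inequality bounds the rejection probability by $O(n^{-1/4})$.

Otherwise, the continuous function $P\mapsto\sum_k2^{-k}|\mathbb E_Ph_k-\mathbb E_{P_0}h_k|$ is positive on $\mathcal N$ by Theorem 6.1. Its minimum is positive by compactness, and the statistic in (1) converges to that minimum in probability. $\square$

## E. Proof of Proposition 6.4

Throughout, $X_t\in\{\pm1\}^2$. In (a) and (b), $S$ is stationary reflected Brownian motion on $[0,1]$, with transition density $p$, and $C_t=\mathbb 1(S_t>1/2)$.

**(a)** For $y=(y_1,y_2,y_3)\in(L^\infty[0,1])^3$, let
$$\mathbb P(X_t=x\mid S_t=s)=\tfrac14\big(1+y_1(s)x^1+y_2(s)x^2+y_3(s)x^1x^2\big).$$
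Conditional independence means $y_3=y_1y_2$. The law of $n$ consecutive observations is a polynomial map $\Phi(y)$ into a finite-dimensional space, and we extend it to all $y$.

Let $r$ be the maximal rank of $D\Phi$. A nonzero minor is a nonzero polynomial along the ray through a point of maximal rank. So the rank $r$ is attained at some $y$ with $\|y_i\|_\infty\le1/10$, on directions $\eta_1,\dots,\eta_r$.

With Rademacher functions $\epsilon_k$, put
$$y^k_1=y_1+\epsilon_k/2,\qquad y^k_2=y_2+2\epsilon_k(y_3-y_1y_2),\qquad y_3^k=y_1^ky_2^k.$$
Each $y^k$ defines an admissible model with conditional independence, and $y^k\to y$ boundedly in the weak-* topology. The entries of $D\Phi(y^k)\eta_i$ are sums of integrals of products of such functions, in distinct variables, against a fixed integrable function. They therefore converge to the entries of $D\Phi(y)\eta_i$. Fix $k$ so large that these $r$ vectors are independent.

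Since $\Phi$ has finite-dimensional range, there is $\zeta\ne0$ with $D\Phi(y^k)(0,0,\zeta)=0$. On the affine space through $y^k$ spanned by the $\eta_i$ and $(0,0,\zeta)$, the rank equals $r$ near $y^k$. By the constant rank theorem, the level set of $\Phi$ there is a curve tangent to $(0,0,\zeta)$. Along it, $y_3-y_1y_2$ has derivative $\zeta\ne0$. Nearby points give admissible models with conditional dependence and the same value of $\Phi$.

**(b)** Let $\zeta(s)=\sin(4\pi s)\,\mathbb 1(s\le1/2)$ and
$$H_t=\varepsilon\,\frac{\mathbb 1(S_{t-2}>1/2)\,\zeta(S_{t-1})}{p(S_{t-2},S_{t-1})\,p(S_{t-1},S_t)},$$
with $\varepsilon$ so small that $|H_t|\le1/2$. Let $X^1_t$ be uniform, and let $X^2_t=x$ with probability $(1+xX^1_tH_t)/2$.

Given $S$, a system path has probability $\prod_t(1+x^1_tx^2_tH_t)/4$. Expand this product. Terms with two consecutive factors vanish, because $H_tH_{t+1}=0$. In any other term containing $H_t$, the variable $S_{t-1}$ occurs in no other factor $H_{t'}$, and $C_{t-1}$ is constant on the support of $\zeta$. Integrating out $S_{t-1}$ cancels the two transition densities and leaves $\int\zeta=0$. The law of $(X,C)$ is therefore the same as for $\varepsilon=0$, where the link is absent.

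**(c)** Let $C$ and $U$ be independent stationary chains on $\{\pm1\}$, each with the transition matrix $P$ that has diagonal entries $0.9$. Order the four values of $S=(C,U)$ lexicographically, so that $C$ is a threshold of $S$. Given $U_t$, let $X^1_t,X^2_t$ be independent with mean $U_t/2$, and call this law $q(x\mid U_t)$.

With $N(x)=\operatorname{diag}(q(x\mid\cdot))P$, a system path has probability $\frac12\mathbf 1^\top N(x_1)\cdots N(x_n)\mathbf 1$. This is unchanged if $N(x)$ is replaced by
$$\tilde N(x)=T^{-1}N(x)T,\qquad T=\begin{pmatrix}1-\varepsilon&\varepsilon\\\varepsilon&1-\varepsilon\end{pmatrix}.$$
For small $\varepsilon>0$, the matrix $\tilde N(x)$ is positive. It factors as $\operatorname{diag}(\tilde q(x\mid\cdot))\tilde P_x$, where $\tilde q(x\mid\cdot)=T^{-1}q(x\mid\cdot)$ and $\tilde P_x$ is stochastic and close to $P$.

This defines a stationary model in which $X_t$ drives $U_{t+1}$. The context keeps its value with probability close to $0.81$, and the observed law is unchanged. With $\kappa=(1-2\varepsilon)^{-1}$, the conditional means of $X^1_t$ and $X^2_t$ are $\kappa U_t/2$, while that of their product is $1/4$. Their conditional covariance is $(1-\kappa^2)/4\ne0$. $\square$
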